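# Optimal Local Preconditioning of Block Tridiagonal Systems for Parallel Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel trajectory optimizers solve block tridiagonal linear systems by conjugate gradients, with a banded approximate inverse built from neighboring time steps. The symmetric stair preconditioner of Bu and Plancher has been shown to be optimal only within a family of splittings. We compare instead with the best banded approximate inverse of the given matrix. Let $\kappa^*$ be the best condition number available from a block tridiagonal one. We prove that a reduced stair preconditioner attains at most $\kappa^*$ with as many block products as the symmetric stair. With a third more products it attains $(\kappa^*+1)^2/(4\kappa^*)$ and keeps the spectrum in $(0,1]$. Neither bound can be improved at its bandwidth. Within the block tridiagonal pattern, an overlapping preconditioner attains $2\kappa^*+1$, and no local construction has a factor below 2. The symmetric stair has no finite factor. The upper bounds and their sharpness extend to every bandwidth.

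## I. Introduction

Direct trajectory optimization computes a robot's motion through a sequence of quadratic programs. Each reduces to a symmetric positive definite (SPD) block tridiagonal system. On a GPU these systems can be solved by parallel factorization [1] or by the preconditioned conjugate gradient (PCG) method [2].

PCG needs a preconditioner that can be both formed and applied in parallel. Bu and Plancher [3] proposed the symmetric stair preconditioner. They proved that it places the spectrum in $(0,1]$ and gives a smaller condition number than the additive stair. Yang, Ohtsuka, Plancher and Jones [4] extended it to every polynomial order and showed that it is the best member of a family of multi-splittings. They note that this says nothing about preconditioners outside the family.

We remove the restriction to a family. For each bandwidth $k$, we give a locally computed preconditioner with spectrum in $(0,1]$ whose condition number exceeds 1 by at most a quarter as much as that of *any* approximate inverse of bandwidth $k$. This covers all the preconditioners of [3] and [4], and it costs at most five block products per time step for every $k$. We then ask how well any local construction of bandwidth $K$ can compete with the optimum of bandwidth $k$. With $\tau=(k+1)/(K-k+1)$, the best factor is exactly $\tau$ when $\tau$ is an integer, and exactly $\tau^2$ when $1/\tau$ is an integer. The symmetric stair solves the case $(k,K)=(0,1)$. Our constructions use classical components. The contributions are the comparison theorems and the matching lower bounds.

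## II. Background and Related Work

### A. Direct Trajectory Optimization

Consider $N$ stages with linearized dynamics $x_{i+1}=A_ix_i+B_iu_i$, $x_i\in\mathbb R^n$, and SPD cost Hessians $Q_i,R_i$. Eliminating the states and controls from the KKT system leaves a system $Sz=\gamma$ for the multipliers. With $z_{N+1}=0$ and $\|v\|_Y^2=v^TYv$,

$$z^TSz=\sum_{i=1}^N\|z_i-A_i^Tz_{i+1}\|^2_{Q_i^{-1}}+\sum_{i=1}^{N-1}\|B_i^Tz_{i+1}\|^2_{R_i^{-1}}.\tag{1}$$

Throughout, $S$ is an arbitrary SPD block tridiagonal matrix. Every such matrix has the form (1). Take $B_i=I$ and $R_i=I/\delta$ with $\delta$ small, and read $A_i,Q_i$ from the block $LDL^T$ factorization of $S-\delta\operatorname{diag}(0,I,\dots,I)$. Our lower bounds therefore apply to trajectory optimization problems.

### B. Parallel Iterative Solvers

PCG uses a preconditioner $\Phi$ through products with the SPD matrix $M=\Phi^{-1}$. Write $\kappa(MS)=\lambda_{\max}(MS)/\lambda_{\min}(MS)$. After $j$ iterations, the $S$-norm of the error is at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^j$ times its initial value [5]. We count cost in *block products*, that is, products of an $n\times n$ matrix with a vector.

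### C. Parallel Preconditioners

We use three classical tools. The first is polynomial preconditioning, with Neumann [6] or Chebyshev [7] coefficients. The second is incomplete cyclic reduction [8], [9], which has been analyzed under block diagonal dominance. The third is the additive Schwarz method, with its coloring and stable decomposition arguments [10]. Schwarz methods for optimal control are studied in [11].

The closest optimality results concern bandwidth zero. Forsythe and Straus [12], and for blocks Eisenstat, Lewis and Schultz [13], showed that Jacobi scaling is optimal for 2-cyclic matrices. We reuse their sign symmetry. For general matrices, Jacobi is optimal up to a factor equal to the number of blocks [14], [15]. For wider patterns, preconditioners have been optimized numerically using global spectral information [16]–[18]. Our lower bounds for local constructions use indistinguishable inputs, a standard device in distributed computing [19].

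## III. Stair and Banded Preconditioners

Let $D$ be the block diagonal of $S$ and let $J=I-D^{-1}S$. The left stair $\Psi_l$ keeps $D$ and the even block rows of $S$, and $\Psi_r=\Psi_l^T$. The symmetric stair is

$$\Phi_{sym}^{-1}=\Psi_l^{-1}+\Psi_r^{-1}-D^{-1}=(I+J)D^{-1}.$$

The additive stair is $(I+J/2)D^{-1}$. Each order $m$ preconditioner of [4] is a polynomial in $J$ of degree at most $2m-1$, times $D^{-1}$.

A matrix has *bandwidth* $k$ if its $(i,j)$ block vanishes whenever $|i-j|>k$. Our benchmark is

$$\kappa_k^*(S)=\inf\{\kappa(MS): M\text{ is SPD of bandwidth }k\}.$$

Both stairs have condition number at least $\kappa_1^*$. The order $m$ preconditioners of [4] have condition number at least $\kappa_{2m-1}^*$, however their coefficients are tuned. The rest of this section gives three lemmas for later use. We write $E_{\mathcal I}$ for the block columns of the identity indexed by a set of stages $\mathcal I$.

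### A. Eigenvalues of the Reduced System

Fix $k\ge0$. Let $\mathcal C$ be the set of stages divisible by $k+1$, and $\mathcal F$ its complement. Define

$$H=E_{\mathcal C}-E_{\mathcal F}S_{\mathcal{FF}}^{-1}S_{\mathcal{FC}},\qquad \hat S=H^TSH.$$

The Schur complement $\hat S$ is SPD and block tridiagonal. Moreover $E_{\mathcal F}^TSH=0$ and $(S^{-1})_{\mathcal{CC}}=\hat S^{-1}$.

Let $\hat D$ be the block diagonal of $\hat S$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\hat J=I-\hat D^{-1}\hat S$. For $\Sigma=\operatorname{diag}(I,-I,I,\dots)$ we have $\Sigma\hat J\Sigma=-\hat J$. Hence the $\mu_j$ are symmetric about zero and lie in $(-1,1)$. If $\mathcal C$ is empty, set $\mu_1=0$.

**Lemma 3.1.** *Let $M$ be SPD of bandwidth $k$, scaled so that $\lambda_{\max}(MS)=1$. If $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $MS$, then $\mu_j\le(1-\lambda_j)/(1+\lambda_j)$ for $j\le n|\mathcal C|$. In particular,*

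$$\mu_1\le\frac{\kappa_k^*-1}{\kappa_k^*+1}.\tag{2}$$

*Proof.* Distinct stages of $\mathcal C$ are more than $k$ apart, so $W=(M_{\mathcal{CC}})^{-1}$ is block diagonal. Restricting the pencil $(M,S^{-1})$ to $\mathcal C$ gives $(W^{-1},\hat S^{-1})$. By interlacing, the $j$th smallest eigenvalue of $W^{-1}\hat S$ lies in $[\lambda_j,1]$. Thus $\hat S\preceq W$. Since $\Sigma W\Sigma=W$,

$$0\prec2\hat D-\hat S=\Sigma\hat S\Sigma\preceq W.$$

The $j$th smallest eigenvalue of $(2\hat D-\hat S)^{-1}\hat S$ is therefore at least $\lambda_j$. That eigenvalue is $(1-\mu_j)/(1+\mu_j)$, which gives the first claim. For (2), use $\lambda_1=1/\kappa(MS)$ and take the infimum over $M$. ∎

### B. Splitting a Vector Along a Band

**Lemma 3.2.** *Let $M$ be as in Lemma 3.1. Every vector $x$ has a splitting $x=\sum_{j=1}^Nx_j$, with $x_j$ supported on stages $j,\dots,j+k$, and weights $w_j\ge0$ such that*

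$$\sum_jw_j=x^TM^{-1}x,\qquad\Big\|\sum_j\phi_jx_j\Big\|_S^2\le\sum_j\phi_j^2w_j\quad\text{for all }\phi\in\mathbb R^N.$$

*Proof.* The Cholesky factor in $M=\Lambda\Lambda^T$ has bandwidth $k$, and $\Lambda^TS\Lambda\preceq I$. Let $v=\Lambda^{-1}x$ and let $\Lambda_j$ be the $j$th block column of $\Lambda$. Take $x_j=\Lambda_jv_j$ and $w_j=\|v_j\|^2$. ∎

### C. Local Rules

A *rule of bandwidth $K$* assigns an SPD matrix $M(S)$ of bandwidth $K$ to every $S$, for all $N$ and $n$. It is *local* if, for some fixed $r$, block row $i$ of $M(S)$ is determined by $N,n,i$ and block rows $i-r,\dots,i+r$ of $S$. The dependence may be discontinuous and arbitrarily expensive to compute. A rule has *factor $c>0$ against bandwidth $k$* if, for some constant $b$,

$$\kappa(M(S)S)\le c\,\kappa_k^*(S)+b\quad\text{for all }S.$$

A local rule cannot know which of several nearly singular directions is the worst, so it must serve all of them. The next lemma makes this precise. Its proof is in the appendix.

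**Lemma 3.3.** *Fix a local rule of bandwidth $K$, a nonzero block tridiagonal $G\succeq0$, and finitely many nonzero vectors $x^\sigma\in\ker G$. Suppose that for each $\sigma$:*

1. *the rule has factor $c_\sigma$ against bandwidth $k_\sigma$;*
2. *$x^\sigma$ is a sum of $m_\sigma$ pieces $x_j^\sigma$, each supported on $k_\sigma+1$ consecutive stages;*
3. *the Gram matrix $\big((x_i^\sigma)^TGx_j^\sigma\big)_{ij}$ is at most $g_\sigma I$.*

*Then for every $\zeta>0$ there is a single SPD matrix $M$ of bandwidth $K$ with $\lambda_{\max}(MG)=1$ and*

$$(y^Tx^\sigma)^2\le(c_\sigma m_\sigma g_\sigma+\zeta)\,y^TMy\quad\text{for all }y\text{ and }\sigma.\tag{3}$$

We will view this $M$ as the covariance of a centered random vector $z$. Stages more than $K$ apart are then uncorrelated, and

$$F^TF\preceq G\quad\Longrightarrow\quad\operatorname{Cov}(Fz)=FMF^T\preceq I.\tag{4}$$

## IV. The Reduced Stair and Overlapping Preconditioners

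### A. The Reduced Stair Preconditioners

For an SPD matrix $X$ on the stages $\mathcal C$, set

$$M_X=E_{\mathcal F}S_{\mathcal{FF}}^{-1}E_{\mathcal F}^T+HXH^T.$$

The *reduced stair* and the *reduced symmetric stair* are

$$\Phi_{red}^{-1}=M_{\hat D^{-1}},\qquad\Phi_{rsym}^{-1}=M_{(I+\hat J)\hat D^{-1}}.$$

Both are incomplete cyclic reductions. For $k=0$ they are block Jacobi and the symmetric stair. For $k=1$, listing the odd stages first,

$$M_X=\Psi_r^{-1}\operatorname{diag}(D_{\mathcal{FF}},\,D_{\mathcal{CC}}XD_{\mathcal{CC}})\,\Psi_l^{-1}.$$

The block column of $H$ for stage $i$ is supported on $[i-k,i+k]$ and depends only on those rows of $S$. So if $X$ is local of bandwidth $t-1$, then $M_X$ is local of bandwidth $(t+1)(k+1)-2$.

**Theorem 4.1.** *For every $S$ and $k\ge0$, with $\kappa^*=\kappa_k^*(S)$:*

1. *$\Phi_{red}^{-1}$ is SPD of bandwidth $2k$, and $\kappa(\Phi_{red}^{-1}S)\le\kappa^*$.*
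2. *$\Phi_{rsym}^{-1}$ is SPD of bandwidth $3k+1$, and*
$$\lambda(\Phi_{rsym}^{-1}S)\subset\Big[\frac{4\kappa^*}{(\kappa^*+1)^2},\,1\Big].$$
*In particular, $\kappa(\Phi_{rsym}^{-1}S)-1\le(\kappa^*-1)/4$.*
3. *Each can be applied with at most $5N$ block products in $O(\log(k+2))$ parallel rounds. For $k=1$, the first needs $3N-2$ products and the second fewer than $4N$.*

*Proof.* Since $E_{\mathcal F}^TSH=0$,

$$M_XSE_{\mathcal F}=E_{\mathcal F},\qquad M_XSH=HX\hat S.\tag{5}$$

The matrix $[E_{\mathcal F}\;H]$ is invertible. Thus the spectrum of $M_XS$ consists of ones and the spectrum of $X\hat S$.

For part 1, $X\hat S=I-\hat J$, so the spectrum lies in $[1-\mu_1,1+\mu_1]$. For part 2, $X\hat S=I-\hat J^2$, so it lies in $[1-\mu_1^2,1]$. In both cases $M_X$ is symmetric and $M_XS$ has positive eigenvalues, so $M_X$ is SPD. The bounds follow from (2) and the identity $(\kappa^*+1)^2/(4\kappa^*)-1=(\kappa^*-1)^2/(4\kappa^*)$.

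For part 3, $\mathcal F$ consists of runs of at most $k$ stages. Eliminating alternate stages of each run removes them in $\lceil\log_2(k+1)\rceil$ rounds. A stage has at most two neighbors when it is eliminated. It therefore costs at most two products in the forward sweep, one for its pivot, and two in the backward sweep. Applying $X$ costs at most three products per stage of $\mathcal C$.

For $k=1$, the two sweeps cost $N-1$ products each and the diagonal blocks cost $N$. The off-diagonal blocks of $X$ add fewer than $N$. ∎

The symmetric stair also takes $3N-2$ block products, although it needs only one exchange between neighbors, where the reduced stairs with $k=1$ need two and three. Taking $k=2m-1$, Theorem 4.1 dominates every order $m$ preconditioner of [4], whose recommended member takes about $3mN$ products.

We next show that no preconditioner of the same bandwidth, local or not, has a better guarantee. Let $T_t$ be the Chebyshev polynomial of degree $t$.

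**Theorem 4.2.** *Let $t\ge1$, $K\le(t+1)(k+1)-2$, $\kappa>1$ and $\rho=(\kappa-1)/(\kappa+1)$. Then*

$$\sup\{\kappa_K^*(S):\kappa_k^*(S)\le\kappa\}\ge\frac{T_t(1/\rho)+1}{T_t(1/\rho)-1}.\tag{6}$$

*The right side equals $\kappa$ for $t=1$ and $(\kappa+1)^2/(4\kappa)$ for $t=2$.*

*Proof.* Take $n=1$ and $N=(t+1)(k+1)$. Divide the stages into consecutive groups $0,\dots,t$ of size $k+1$. Define $z^TSz$ as a sum over adjacent stages. A pair within a group contributes $L(z_i-z_{i+1})^2$, where $L>0$. A pair joining two groups contributes $z_i^2-2\rho z_iz_{i+1}+z_{i+1}^2$.

Dropping the terms $-2\rho z_iz_{i+1}$ gives an SPD matrix $\Delta$ that is block diagonal over the groups, with $(1-\rho)\Delta\preceq S\preceq(1+\rho)\Delta$. As $\Delta^{-1}$ has bandwidth $k$, we get $\kappa_k^*(S)\le\kappa$.

Let $M$ have bandwidth $K\le N-2$, and let $y_\pm=e_1\pm e_N$. Then $y_+^TMy_+=y_-^TMy_-$. Comparing the two Rayleigh quotients of the pencil $(M,S^{-1})$ gives

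$$\kappa_K^*(S)\ge\frac{y_+^TS^{-1}y_+}{y_-^TS^{-1}y_-}.\tag{7}$$

Let the columns of $U$ be the indicators of the groups. Block inversion along the range of $U$ and its orthogonal complement gives $S^{-1}\to UB^{-1}U^T$ as $L\to\infty$, where $B=U^TSU$. The matrix $B$ is tridiagonal, with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-\rho$.

By the Chebyshev recurrence, every row of $B$ except the last annihilates $(T_a(1/\rho))_{a=0}^t$. Hence $(B^{-1})_{tt}=T_t(1/\rho)(B^{-1})_{0t}$. By symmetry $(B^{-1})_{00}=(B^{-1})_{tt}$. The right side of (7) therefore tends to that of (6). ∎

### B. The Overlapping Preconditioner

We now allow little or no extra bandwidth. For $K\ge k$, put

$$s=K-k+1,\qquad\tau=(k+1)/s.$$

For $1-K\le i\le N$, let $E_i=E_{[i,i+K]\cap[1,N]}$. The *overlapping preconditioner* is the additive Schwarz operator

$$\Phi_{ov}^{-1}=\frac1{K+2}\sum_iE_i(E_i^TSE_i)^{-1}E_i^T.$$

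It is SPD, local, and of bandwidth $K$. For $K=1$ it has the sparsity pattern of the symmetric stair.

We need the standard decomposition bound [10]. If $x=\sum_iy_i$ with $y_i$ in the range of $E_i$, then

$$x^T\Phi_{ov}x\le(K+2)\sum_i\|y_i\|_S^2.\tag{8}$$

Indeed, Cauchy–Schwarz gives $(v^Tx)^2\le(K+2)(v^T\Phi_{ov}^{-1}v)\sum_i\|y_i\|_S^2$, and we take $v=\Phi_{ov}x$.

**Theorem 4.3.** *For every SPD $M$ of bandwidth $k\le K$ with $\lambda_{\max}(MS)=1$,*

$$S\preceq\Phi_{ov}\preceq S+\tau M^{-1}.$$

*Consequently $\lambda(\Phi_{ov}^{-1}S)\subset[1/(\tau\kappa_k^*+1),\,1]$.*

*Proof.* Let $p=K+2=s+k+1$. Two windows whose indices agree modulo $p$ have at least one stage between them, so they are $S$-orthogonal. Thus $\Phi_{ov}^{-1}S$ is an average of $p$ projections that are $S$-orthogonal. This gives $S\preceq\Phi_{ov}$.

Split $x$ as in Lemma 3.2, with $x_j=0$ outside $[1,N]$. The vector $y_i=x_i+\dots+x_{i+s-1}$ lies in the range of $E_i$, and $\sum_iy_i=sx$. For each residue $a$ modulo $p$, write

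$$Y_a=\sum_{i\equiv a}y_i=\sum_j\chi_{aj}x_j.$$

For fixed $j$, the coefficient $\chi_{aj}$ is 1 for exactly $s$ residues and 0 for the rest. So the mean of the $Y_a$ is $(s/p)x$, and $\sum_a(\chi_{aj}-s/p)^2=s(k+1)/p$. Using orthogonality, expanding around the mean, and applying Lemma 3.2,

$$\begin{aligned}\sum_i\|y_i\|_S^2=\sum_a\|Y_a\|_S^2&=\frac{s^2}p\|x\|_S^2+\sum_a\Big\|\sum_j\Big(\chi_{aj}-\frac sp\Big)x_j\Big\|_S^2\\&\le\frac{s^2}p\|x\|_S^2+\frac{s(k+1)}p\,x^TM^{-1}x.\end{aligned}$$

Applying (8) to $x=\sum_iy_i/s$ gives the upper bound. The last claim follows from $M^{-1}\preceq\kappa(MS)S$. ∎

**Theorem 4.4.** *If $k\le K\le2k$, no local rule of bandwidth $K$ has a factor below $\lfloor\tau\rfloor$ against bandwidth $k$.*

*Proof.* Suppose a local rule has factor $c$. Let $d=\lfloor\tau\rfloor\ge1$ and $q=d+1$.

*The matrix.* Use $2k+2$ stages, where stage $i$ holds vectors $z_{a,i}\in\mathbb R^d$ for $a=0,\dots,d$. Let $\mathcal W_a=[as+1,as+k+1]$. Since $ds\le k+1$, the window $\mathcal W_0$ contains stage $k+1$ and every other window contains stage $k+2$. Put $Z_0=z_{0,k+1}$ and $Z_a=z_{a,k+2}$ for $a\ge1$. Then

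$$z^TGz=\Big\|\sum_aZ_a\Big\|^2+L\sum_a\sum_{i,\,i+1\in\mathcal W_a}\|z_{a,i+1}-z_{a,i}\|^2$$

defines a block tridiagonal $G\succeq0$.

*The null vectors.* Let $u_0,\dots,u_d\in\mathbb R^d$ be the unit vertices of a regular simplex, indexed modulo $q$. They satisfy $\sum_au_a=0$ and $\sum_au_au_a^T=(q/d)I$. For $\sigma=0,\dots,d$, let the piece $x_a^\sigma$ have $z_{a,i}=u_{a+\sigma}$ for $i\in\mathcal W_a$ and vanish elsewhere. Then $x^\sigma=\sum_ax_a^\sigma$ lies in $\ker G$, and the Gram matrix of its pieces is at most $(q/d)I$.

Take $M$ from Lemma 3.3 and let $z$ have covariance $M$. Apply (3) to the functional $\sum_au_{a+\sigma}^TZ_a$, whose value at $x^\sigma$ is $q$. Averaging over $\sigma$ gives

$$q^2\le\Big(\frac{cq^2}d+\zeta\Big)\sum_{a,b}\mathbb E\,Z_a^T\Gamma_{ab}Z_b,\qquad\Gamma_{ab}=\frac1q\sum_\sigma u_{a+\sigma}u_{b+\sigma}^T.\tag{9}$$

Here $\Gamma_{aa}=I/d$ and $\|\Gamma_{ab}\|\le1$.

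*The cross terms.* Let $\nu^2=\sum_a\mathbb E\|Z_a\|^2$ and $\omega^2=dk/L$. For $i\in\mathcal W_a$ we have $\|z_{a,i}-Z_a\|^2\le(k/L)z^TGz$. So (4) gives

$$\mathbb E\|z_{a,i}-Z_a\|^2\le\omega^2,\qquad\mathbb E\Big\|\sum_aZ_a\Big\|^2\le d.$$

For $a<b$, the left end of $\mathcal W_a$ and the right end of $\mathcal W_b$ are at least $s+k=K+1$ apart, so the variables there are uncorrelated. Replacing $Z_a$ and then $Z_b$ by these end variables shows that

$$|\mathbb E\,Z_a^T\Gamma Z_b|\le\omega\nu+(\nu+\omega)\omega\quad\text{whenever }a\ne b,\ \|\Gamma\|\le1.$$

Taking $\Gamma=I$ gives $\nu^2\le d+q^2\omega(2\nu+\omega)$. Hence $\nu^2\le d+O(\omega)$ as $\omega\to0$, with a constant depending only on $q$. The sum in (9) is thus at most $1+O(\omega)$. Letting $L\to\infty$ and $\zeta\to0$ gives $c\ge d$. ∎

Theorem 4.3 does not say that $\Phi_{ov}$ beats the symmetric stair on every matrix. Within the block tridiagonal pattern, no local rule with a finite factor can do so.

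**Theorem 4.5.** *If a local rule of bandwidth 1 has factor $c_0$ against bandwidth 0 and factor $c_1$ against bandwidth 1, then*

$$1/c_0+1/c_1\le4.$$

*In particular, if such a rule never has a larger condition number than the symmetric stair, it has no finite factor against bandwidth 1. This includes the symmetric stair itself.*

*Proof.* *The matrix.* Use $P+1$ stages, with $P\ge4$, and a scalar $u_j$ at stage $j$. For $2\le j\le P-1$, add a scalar $v_j$ at stage $j$ and a scalar $v_j'$ at stage $j+1$. Other $v_j,v_j'$ are read as zero, and stages are padded to equal size with unused variables. Set

$$h_j=u_j-u_{j+1}+v'_{j-1}+v_{j+1},\qquad z^TGz=\sum_{j=1}^Ph_j^2+L\sum_{j=2}^{P-1}(v_j'-v_j)^2.$$

Each term involves only two adjacent stages.

*The null vectors.* Let $x^0$ have all $u_j=1$ and all other entries zero. It lies in $\ker G$ and has $P+1$ single-stage pieces. Let $x^1$ be the sum of the following $P$ pieces, each supported on at most two adjacent stages.

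| Nonzero entries of the piece | Nonzero values of $h$ |
|---|---|
| $u_1=u_2=-1$ | $h_2=-1$ |
| $u_j=v_j=v_j'=(-1)^j$, one piece for each $2\le j\le P-1$ | $h_j=h_{j+1}=(-1)^j$ |
| $u_{P+1}=(-1)^{P+1}$ | $h_P=(-1)^P$ |

The values of $h$ cancel, so $x^1\in\ker G$. Both Gram matrices are Laplacians of paths, hence at most $4I$. Define

$$y_0^Tz=\sum_{j=2}^Pu_j,\qquad y_1^Tz=\sum_{j=1}^{P+1}(-1)^ju_j.$$

Then $y_0^Tx^0=y_1^Tx^1=P-1$.

*The variance bound.* Take $M$ from Lemma 3.3 with $\zeta=1$, and let $z$ have covariance $M$. With $\mathrm i^2=-1$, put

$$f=\sum_{j=1}^P\mathrm i^j(u_j-u_{j+1})=\sum_{j=1}^P\mathrm i^jh_j-\sum_{j=2}^{P-1}\mathrm i^{j+1}(v_j'-v_j).$$

By (4), $\mathbb E|f|^2\le P(1+1/L)$.

As quadratic forms in $u$, both $|f|^2$ and $(y_0^Tz)^2+(y_1^Tz)^2$ have diagonal $(1,2,\dots,2,1)$ and first off-diagonal $(-1,0,\dots,0,-1)$. Since $M$ has bandwidth 1, their expectations agree. Now (3) gives

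$$\frac{(P-1)^2}{4c_0(P+1)+1}+\frac{(P-1)^2}{4c_1P+1}\le P\Big(1+\frac1L\Big).$$

Divide by $P$ and let $P,L\to\infty$ to obtain the inequality.

Finally, the symmetric stair has $c_0=1/4$ by Theorem 4.1 with $k=0$. So does any rule that is never worse, and then no finite $c_1$ is possible. ∎

### C. The Optimal Factor

Let $c(k,K)$ be the infimum of the factors against bandwidth $k$ over all local rules of bandwidth $K$.

**Theorem 4.6.** *For $0\le k\le K$ and $\tau=(k+1)/(K-k+1)$,*

$$\begin{aligned}\lfloor\tau\rfloor&\le c(k,K)\le\tau&&\text{if }K\le2k,\\ \lceil1/\tau\rceil^{-2}&\le c(k,K)\le\lfloor1/\tau\rfloor^{-2}&&\text{if }K\ge2k.\end{aligned}$$

*In particular, $c(k,k)=k+1$, $c(k,2k)=1$ and $c(k,3k+1)=1/4$.*

*Proof.* The first line is Theorems 4.3 and 4.4. For the second lower bound, use Theorem 4.2 with $t=\lceil1/\tau\rceil$. Since $T_t'(1)=t^2$, the right side of (6) is asymptotic to $\kappa/t^2$ as $\kappa\to\infty$.

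For the second upper bound, let $t=\lfloor1/\tau\rfloor$ and fix $\theta>1$. Define a polynomial $\pi$ of degree $t-1$ by

$$(1-\mu)\pi(\mu)=1-T_t(\theta\mu)/T_t(\theta).$$

With $X=\pi(\hat J)\hat D^{-1}$, the matrix $M_X$ is symmetric, local, and of bandwidth $(t+1)(k+1)-2\le K$. By (5), the spectrum of $M_XS$ lies in $[1-g,1+g]$, where $g=T_t(\max\{1,\theta\mu_1\})/T_t(\theta)<1$. In particular $M_X$ is SPD.

As $T_t'\ge t^2$ on $[1,\infty)$, we have $1-g\ge t^2\min\{\theta-1,1-\mu_1\}/T_t(\theta)$. By (2),

$$\kappa(M_XS)\le\frac{T_t(\theta)}{t^2}\max\Big\{\frac2{\theta-1},\,\kappa_k^*+1\Big\}.$$

This rule has factor $T_t(\theta)/t^2$, which tends to $1/t^2$ as $\theta\to1$. ∎

For $k=1$, the bandwidth used in [3], the results are as follows.

| Preconditioner | Bandwidth | Block products | Condition number at most |
|---|---|---|---|
| Symmetric stair [3] | 1 | $3N-2$ | no bound $c\kappa_1^*+b$ holds |
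| Overlapping | 1 | $3N-2$ | $2\kappa_1^*+1$ |
| Reduced stair | 2 | $3N-2$ | $\kappa_1^*$ |
| Reduced symmetric stair | 4 | $<4N$ | $(\kappa_1^*+1)^2/(4\kappa_1^*)$ |

## V. Results on a Model Problem

In this section we show analytically that the gap also appears in iteration counts, on a time-invariant problem. Consider $N\ge3$ stages and independent double integrator joints, each with

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad Q=\operatorname{diag}(1,\epsilon),\quad R=1.$$

The velocity weight $\epsilon\in(0,1]$ may differ between joints. We take $k=K=1$ and start PCG from zero.

**Theorem 5.1.**

1. *For every such problem, $\kappa(\Phi_{ov}^{-1}S)\le54$ and $\kappa(\Phi_{rsym}^{-1}S)<15$. PCG halves the $S$-norm of the error within 6 and 3 iterations, respectively.*
2. *For every integer $\ell\ge1$ there are a problem with $\ell+1$ joints and a right-hand side for which every order $m$ preconditioner of [4] needs more than $\ell/(2m)$ iterations to halve the error. The case $m=1$ includes both stairs of [3].*

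*Proof.* For part 1, $S$ and $\Phi_{ov}$ decouple over joints, so consider one joint. Write $z_i=(a_i,b_i)$ and $r_i=b_i-b_{i+1}-a_{i+1}$. By (1),

$$\|z\|_S^2=\sum_{i=1}^N\big[(a_i-a_{i+1})^2+r_i^2/\epsilon\big]+\sum_{i=2}^Nb_i^2.$$

For $2\le i\le N$, let $y_i$ equal $(-b_i,b_i)$ at stage $i$ and $(b_i-r_i,0)$ at stage $i+1$. The latter vanishes for $i=N$. Let $y_1$ equal $(a_1,b_1)$ at stage 1 and $(a_2+b_2,0)$ at stage 2. Then $z=\sum_iy_i$, and

$$\begin{aligned}\|y_i\|_S^2&=7b_i^2-6b_ir_i+2r_i^2+r_i^2/\epsilon\le9(b_i^2+r_i^2/\epsilon)\quad(i\ge2),\\\|y_1\|_S^2&=(a_1-a_2-b_2)^2+(a_2+b_2)^2+r_1^2/\epsilon.\end{aligned}$$

Note that $a_2+b_2=(a_2-a_3)+2b_2-b_3-r_2$. By Cauchy–Schwarz, the first two terms of $\|y_1\|_S^2$ are at most $2\|z\|_S^2$ and $7\|z\|_S^2$. Hence $\sum_i\|y_i\|_S^2\le18\|z\|_S^2$, and (8) gives $\Phi_{ov}\preceq54S$.

Thus $\kappa_1^*\le\kappa(\Phi_{ov}^{-1}S)\le54$, and Theorem 4.1 gives $\kappa(\Phi_{rsym}^{-1}S)\le55^2/216<15$. The iteration counts follow from Section II-B.

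For part 2, let $\alpha(\epsilon)=\lambda_{\min}(D^{-1}S)$ for one joint. The vector $y_2$ with $b_2=1$ and $r_2=0$ has $\|y_2\|_S^2=7$ and $\|y_2\|_D^2\ge1/\epsilon$. So $0<\alpha(\epsilon)\le7\epsilon$. By continuity, $\alpha$ takes every value in $(0,\alpha(1)]$.

Fix distinct $\alpha_1,\dots,\alpha_\ell$ in this interval. The polynomials $\pi$ of degree at most $\ell$ with $\pi(0)=1$ and all $|\pi(\alpha_j)|\le\sqrt\ell$ form a compact set. We can therefore choose $\alpha_0$ in the interval so small that $\pi(\alpha_0)^2>1/2$ throughout this set.

Give joint $j$ the eigenvalue $\alpha_j$, with an eigenvector $v_j$ of unit $S$-norm. Choose the right-hand side so that the solution is $z=v_0+\ell^{-1/2}\sum_{j\ge1}v_j$. Every $\pi$ of degree at most $\ell$ with $\pi(0)=1$, whether in the compact set or not, satisfies

$$\|\pi(D^{-1}S)z\|_S^2=\pi(\alpha_0)^2+\frac1\ell\sum_{j=1}^\ell\pi(\alpha_j)^2>\frac12=\frac14\|z\|_S^2.$$

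After $i$ iterations with an order $m$ preconditioner, the error is $\pi(D^{-1}S)z$ with $\pi(0)=1$ and $\deg\pi\le2mi$. Halving it requires $2mi>\ell$. ∎

## VI. Conclusion and Future Work

We have compared local preconditioners with all banded approximate inverses. The reduced stair is at least as well conditioned as every block tridiagonal one, at the arithmetic cost per application of the symmetric stair. Its symmetric version gains a further factor of four in $\kappa-1$. If the bandwidth $k$ must be preserved, the best factor for a local construction is exactly $k+1$.

Theorem 4.6 determines $c(k,K)$ only to within a factor of 4 when neither $\tau$ nor $1/\tau$ is an integer. The proofs of Theorems 4.4 and 4.5 enlarge the block size, so better factors may be possible for a small fixed $n$. We have not run numerical experiments, and the cost on a GPU of the reduced stairs' extra exchanges remains to be measured.

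## VII. Appendix

*Proof of Lemma 3.3.* We attach a weak chain that carries a copy of all the variables of $G$ beyond the radius of the rule, and select $x^\sigma$ at its far end.

*The enlarged system.* Let $G$ have $N_0$ stages of size $n_0$, let $r$ be the radius of the rule, and put $N=N_0+r+1$. Stage $i\le N$ holds $z_i\in\mathbb R^{n_0}$ and $w_i\in\mathbb R^{N_0n_0}$. Write $z=(z_1,\dots,z_{N_0})$, and write $[w]_i$ for the $i$th block of $w$. Let $W^\sigma$ be the block tridiagonal matrix of the form

$$\sum_{i\le N_0}\|z_i-[w_i]_i\|^2+\sum_{i>N_0}\|z_i\|^2+\sum_{i<N}\|w_{i+1}-w_i\|^2+\operatorname{dist}(w_N,\mathbb Rx^\sigma)^2.$$

Its kernel is spanned by the vector $\hat x^\sigma$ with $z=w_1=\dots=w_N=x^\sigma$ and $z_i=0$ for $i>N_0$. Below, $\oplus$ separates $z$ from the other variables. For $\delta,\eta>0$, set

$$S_0^\sigma=(G\oplus0)+\delta W^\sigma,\qquad S^\sigma=S_0^\sigma+\eta I.$$

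Since $Gx^\sigma=0$, the kernel of $S_0^\sigma$ is also spanned by $\hat x^\sigma$.

*A preconditioner for known $\sigma$.* The matrix

$$M_\sigma=\Big(\sum_jx_j^\sigma(x_j^\sigma)^T+\delta I\Big)\oplus\delta^{-1/2}I$$

is SPD of bandwidth $k_\sigma$. The Gram bound gives

$$\lambda_{\max}(M_\sigma S_0^\sigma)\le g_\sigma+\delta\|G\|+\delta\|M_\sigma\|\|W^\sigma\|=g_\sigma+O(\sqrt\delta).$$

Since $(y^Tx^\sigma)^2\le m_\sigma\sum_j(y^Tx_j^\sigma)^2$ for all $y$, we also have $(\hat x^\sigma)^TM_\sigma^{-1}\hat x^\sigma\le m_\sigma+O(\sqrt\delta)$.

Zero is a simple eigenvalue of the pencil $(S_0^\sigma,M_\sigma^{-1})$. First-order perturbation, with $\delta$ fixed, gives

$$\lambda_{\min}(M_\sigma S^\sigma)=\frac{\eta\|\hat x^\sigma\|^2}{(\hat x^\sigma)^TM_\sigma^{-1}\hat x^\sigma}+O(\eta^2).$$

Hence $\limsup_{\eta\to0}\eta\|\hat x^\sigma\|^2\kappa_{k_\sigma}^*(S^\sigma)\le m_\sigma g_\sigma+O(\sqrt\delta)$. The additive constant in the rule's guarantee vanishes in the limit after multiplication by $\eta$. Choosing first $\delta$ and then $\eta$ small, we obtain for all $\sigma$ at once

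$$\eta\|\hat x^\sigma\|^2\,\kappa(M(S^\sigma)S^\sigma)\le c_\sigma m_\sigma g_\sigma+\zeta.\tag{10}$$

*Locality.* The matrices $S^\sigma$ differ only in their last diagonal block. So the principal submatrix $M_0$ of $M(S^\sigma)$ on the variables $z$ does not depend on $\sigma$. It is SPD of bandwidth $K$. Since $S^\sigma\succeq G\oplus0$,

$$\lambda_{\max}(M(S^\sigma)S^\sigma)\ge\lambda_{\max}(M_0G)>0.$$

The Rayleigh quotient at $\hat x^\sigma$ and Cauchy–Schwarz give, for $y\ne0$,

$$\frac{\eta\|\hat x^\sigma\|^2}{\lambda_{\min}(M(S^\sigma)S^\sigma)}\ge(\hat x^\sigma)^TM(S^\sigma)^{-1}\hat x^\sigma\ge\frac{(y^Tx^\sigma)^2}{y^TM_0y}.$$

Multiplying the last two displays and using (10) proves (3) for $M=M_0/\lambda_{\max}(M_0G)$. ∎
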